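\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the asymptotic validity of the wild bootstrap in analysis of covariance models with heteroskedastic and nonnormal errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
In an analysis of covariance (ANCOVA) with unequal variances, adjusted means can be compared by a Wald-type statistic that is based on White's covariance estimator and calibrated by the wild bootstrap. Zimmermann, Pauly and Bathke showed that this test is asymptotically valid. Their proof combines White's theorems, a conditional central limit theorem and a long calculation of conditional moments. We derive their theorem in full, together with the limit theorem for White's statistic, from one unconditional verification of Lindeberg's condition. The resulting lemma concerns the true errors multiplied by independent weights. Constant weights give the asymptotic normality of the estimator, Gaussian weights give the consistency of both covariance estimators, and two copies of the bootstrap weights give the conditional bootstrap limit. No law of large numbers and no conditional limit theorem is invoked. The proof covers every weight distribution with mean zero and variance one, and it shows that one of the four original assumptions can be dropped.

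\medskip
\noindent\textbf{Keywords}\\
Analysis of covariance, Gaussian multipliers, Hoeffding's condition, Leverage, Sandwich estimator, Wild bootstrap

\section{Introduction}

\subsection{The wild bootstrap in the analysis of covariance}

Suppose that several treatment groups are to be compared after adjustment for covariates such as a baseline measurement. When both the group sizes and the error variances differ, the classical $F$ test may be far from its nominal level. A Wald-type test based on the heteroskedasticity-consistent covariance matrix estimator (HCCME) of \citet{Eic} and \citet{Whi} has the correct level in the limit, but often rejects too frequently in small samples. \citet{ZPB} therefore took its critical values from the wild bootstrap \citep{Wu,Liu,Mam}. Their main result, Theorem~2 of their paper, says that the conditional distribution of the bootstrap statistic approaches the null distribution of the original statistic, whether or not the hypothesis is true.

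\subsection{Earlier proofs and related techniques}

The proof of \citet{ZPB} begins with an explicit block inversion, which makes White's results applicable. The bootstrap estimator is then handled by a conditional central limit theorem of \citet{Bey}. The longest part concerns the bootstrap HCCME: the variances and covariances of the squared bootstrap residuals are expanded over several pages, using the fact that Rademacher weights have square one. A subsequence argument joins these parts. Later multivariate extensions refer back to this calculation \citep{ZPB2,Bau}.

Related validity theorems are available for regressions of growing dimension \citep{Mam}, for clustered errors \citep{DMN} and, with a modified statistic, for very many covariates \citep{Li}. The last of these also rests on term-by-term conditional moment bounds and a conditional central limit theorem. \citet{You} takes another route for heterogeneous data, combining limit theorems for permutation statistics with White's consistency argument.

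The ingredients of our proof have their own history. Deducing a conditional limit from the joint limit of two replicates is due to \citet{Hoe}; see \citet{CR} and \citet{DR} for studentized permutation tests and \citet{BK} for the bootstrap. Comparing a residual-based procedure with the one that uses the true errors is a common device \citep[e.g.,][]{Tou}. That asymptotic normality of a sum is tied to concentration of the sum of squares goes back to \citet{Rai}; see also \citet{Gin}. The exact conditional normality of a sum with Gaussian weights is the basis of the Gaussian multiplier bootstrap \citep[e.g.,][]{CCK}. Finally, working with uniform integrability and vanishing leverage follows \citet{Eic}.

\subsection{Objectives}

Our aim is to combine these ideas so that a single limit theorem does all the work. The main point is that an HCCME is the conditional covariance matrix of a residual sum with Gaussian weights. Its consistency can therefore be read off from the central limit theorem that is needed anyway, for the original and the bootstrap residuals alike. Sections~\ref{sec:model} and~\ref{sec:boot} state the two theorems of \citet{ZPB}, and Section~\ref{sec:end} compares the arguments. The complete proofs are in the Appendix. Apart from basic facts on convergence in distribution, the only result quoted there is the Lindeberg--Feller theorem.

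\section{The Wald-type statistic in the ANCOVA model}\label{sec:model}

Consider the linear model
\begin{equation}\label{eq:lm}
Y=X\beta+\epsilon ,
\end{equation}
where $X$ is a fixed $N\times c$ matrix with rows $x_i'$, and the errors are independent and centered with covariance matrix $\Sigma=\diag(\sigma_1^2,\dots,\sigma_N^2)$. The design and the error distributions may change with $N$, and limits are taken as $N\to\infty$. Write $\hat\beta=(X'X)^{-1}X'Y$ for the least squares estimator, $P=(p_{ij})=X(X'X)^{-1}X'$ for the hat matrix and $u=Y-PY$ for the residuals. White's HCCME is
\begin{equation}\label{eq:hc}
\hat\Gamma=N(X'X)^{-1}X'\diag(u_1^2,\dots,u_N^2)\,X(X'X)^{-1}.
\end{equation}
For a $q\times c$ matrix $H$ of rank $q$, with $q$ fixed, the hypothesis $H_0:H\beta=0$ is tested by means of
\begin{equation}\label{eq:wald}
T(H)=N(H\hat\beta)'(H\hat\Gamma H')^{-1}H\hat\beta .
\end{equation}
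Let $T_0(H)$ be the same expression with $\hat\beta-\beta$ in place of $\hat\beta$. It depends on the data only through $\epsilon$, and it equals $T(H)$ under $H_0$. If a matrix to be inverted is singular, we set the statistic to zero. The proofs show that the probability of this event tends to zero, so the convention is immaterial.

In the ANCOVA model, there are $a$ groups of sizes $n_1,\dots,n_a$ and $r$ covariates, with $a$ and $r$ fixed:
\begin{equation}\label{eq:ancova}
Y_{ij}=\mu_i+z_{ij}'\nu+\epsilon_{ij},\qquad 1\le i\le a,\quad 1\le j\le n_i .
\end{equation}
This is \eqref{eq:lm} with $N=\sum_i n_i$, $c=a+r$ and $\beta=(\mu',\nu')'$, the first $a$ columns of $X$ being the group indicators. Let $Z_i$ be the matrix with rows $z_{i1}',\dots,z_{in_i}'$, and put
\[
s_i=(\sigma_{i1}^2,\dots,\sigma_{in_i}^2)',\qquad S_i=\sum_{j=1}^{n_i}\sigma_{ij}^2,\qquad
M=\frac1N\sum_{i=1}^a Z_i'\{\diag(s_i)-S_i^{-1}s_is_i'\}Z_i .
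\]
The assumptions of \citet{ZPB} are as follows, where $\gamma,d_1,\dots,d_6$ are positive constants and $J_n$ is the $n\times n$ matrix of ones.
\begin{enumerate}
\item[(GA1)] The errors are independent and centered, with positive variances and $E|\epsilon_{ij}|^{2+\gamma}\le d_1$.
\item[(GA2)] All covariate values are smaller than $d_2$ in absolute value.
\item[(GA3)] For large $N$, $\max_i N/n_i\le d_3$ and $\det\{N^{-1}\sum_i Z_i'(I_{n_i}-n_i^{-1}J_{n_i})Z_i\}\ge d_4$.
\item[(GA4)] For large $N$, $\min_i S_i\ge N/d_5$ and $\det M\ge d_6$.
\end{enumerate}

\begin{thm}\label{thm:1}
In model \eqref{eq:ancova}, assume \textup{(GA1)}, \textup{(GA2)} and \textup{(GA4)}. Then $T_0(H)\dto\chi^2_q$. The same holds in every linear model \eqref{eq:lm} that satisfies conditions \textup{(L1)--(L3)} of the Appendix.
\end{thm}

\subsection{The role of the assumptions}

Assumption (GA1) makes the squared errors uniformly integrable. Together with it, (GA2) and (GA4) ensure that the largest leverage $p_{ii}$ tends to zero and that the error variance does not degenerate in any direction of the column space of $X$. These three properties are (L1)--(L3), and nothing else enters the proofs. In particular, (GA3) is not needed, and neither $X'X/N$ nor $X'\Sigma X/N$ has to converge.

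\section{The wild bootstrap version of the statistic}\label{sec:boot}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ weights with mean zero and variance one, independent of the data. Rademacher weights are one example. The bootstrap observations are
\[
Y_i^*=\xi_i w_i,\qquad w_i=(1-p_{ii})^{-1/2}u_i,\qquad 1\le i\le N,
\]
and the bootstrap residuals are $u^*=Y^*-PY^*$. The statistic $T^*(H)$ is computed from $Y^*$ exactly as $T(H)$ is computed from $Y$. Thus $\hat\beta^*=(X'X)^{-1}X'Y^*$ replaces $\hat\beta$ in \eqref{eq:wald}, and $u^*$ replaces $u$ in \eqref{eq:hc}.

\begin{thm}\label{thm:2}
Let either set of assumptions of Theorem~\ref{thm:1} hold, and let $F$ be the distribution function of $\chi_q^2$. For every true parameter $\beta$,
\begin{enumerate}
\item $\displaystyle\sup_{x\in\mathbb R}\big|\Pr\nolimits_\beta(T^*(H)\le x\mid Y)-F(x)\big|\pto0$;
\item $\displaystyle\sup_{x\in\mathbb R}\big|\Pr\nolimits_\beta(T^*(H)\le x\mid Y)-\Pr\nolimits_{H_0}(T(H)\le x)\big|\pto0$.
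\end{enumerate}
\end{thm}

\citet{ZPB} also obtain this conclusion for general linear models under their conditions (W1)--(W4). We show in the Appendix that these imply (L1)--(L3), so that version is included. Both theorems remain true for the HC2 and HC4 estimators \citep{MW,Cri}, which divide the $i$th squared residual by $(1-p_{ii})^{\delta_i}$ with nonrandom $\delta_i\in[0,4]$.

\section{Concluding remarks}\label{sec:end}

The customary route to a result like Theorem~\ref{thm:2} establishes four limits separately: the normality of the estimator, the consistency of the HCCME, and a conditional counterpart of each. It then needs a conditional form of Slutsky's lemma. In the Appendix, all of this is replaced by Lemma~\ref{lem:clt}, applied with the following weights, where the $g_i$ are standard normal and $\tilde\xi$ is an independent copy of $\xi$.
\begin{center}
\begin{tabular}{ll}
\hline
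Weights & Conclusion\\
\hline
$1$ & normality of the least squares estimator\\
$g_i$ and $g_i\xi_i$ & consistency of the original and the bootstrap HCCME\\
$(\xi_i,\tilde\xi_i)$ & conditional limit of the bootstrap statistic\\
\hline
\end{tabular}
\end{center}
No squared residual is expanded, no fourth moment occurs, and no Lindeberg condition with random coefficients has to be checked. The residuals enter only through one second-moment inequality.

The argument also gives somewhat more than the original one. The weights need only two moments, and (L1)--(L3) allow the number of regressors to grow. Like the original theorem, however, it is a first-order result for a fixed number of restrictions. It does not quantify the small-sample advantage of the bootstrap that was seen in the simulations of \citet{ZPB}.

\appendix
\section{Appendix: Proofs}

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $E[U;\mathcal A]$ for $E(U1_{\mathcal A})$. Both theorems are proved for model \eqref{eq:lm} under the following conditions.
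\begin{enumerate}
\item[(L1)] The errors are independent and centered, and $\tau(K):=\sup_{N,i}E[\epsilon_i^2;|\epsilon_i|>K]\to0$ as $K\to\infty$.
\item[(L2)] $X$ has full column rank for large $N$, and $h:=\max_i p_{ii}\to0$.
\item[(L3)] There is a $\lambda>0$ such that $X'\Sigma X\succeq\lambda X'X$ for large $N$.
\end{enumerate}
Under (L1), $\bar\sigma^2:=\sup_{N,i}\sigma_i^2$ is finite, since it is at most $K^2+\tau(K)$ for every $K$. From now on, $N$ is taken to be sufficiently large.

We use the Lindeberg--Feller theorem in the following form \citep[Proposition~2.27]{Van}. For each $N$, let $\zeta_1,\dots,\zeta_N$ be independent centered random vectors in $\mathbb R^d$ whose covariance matrices sum to $I_d$. If $\sum_iE[|\zeta_i|^2;|\zeta_i|>\delta]\to0$ for every $\delta>0$, then $\sum_i\zeta_i\dto\mathcal N(0,I_d)$.

\subsection{Proof of Theorem 1}

\paragraph{Step 1: (GA1), (GA2) and (GA4) imply (L1)--(L3).}
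By (GA1), $\tau(K)\le d_1K^{-\gamma}$, which gives (L1). By (GA2), $|x_i|^2\le R:=1+rd_2^2$, so the eigenvalues of $\Omega:=X'\Sigma X/N$ are at most $\bar\sigma^2R$. The upper left block of $\Omega$ is $\diag(S_1,\dots,S_a)/N$, and its Schur complement is $M$. Hence (GA4) gives
\[
\det\Omega=\det M\,\prod_{i=1}^a(S_i/N)\ge d_6d_5^{-a}.
\]
The smallest eigenvalue of $\Omega$ is therefore at least $\kappa:=d_6d_5^{-a}(\bar\sigma^2R)^{1-c}$, and
\begin{equation}\label{eq:chain}
\kappa I_c\preceq X'\Sigma X/N\preceq\bar\sigma^2X'X/N\preceq\bar\sigma^2R\,I_c .
\end{equation}
So $X'X$ is invertible, $p_{ii}=x_i'(X'X)^{-1}x_i\le\bar\sigma^2R/(\kappa N)$, and (L3) holds with $\lambda=\kappa/R$.

Conditions (W1), (W2) and (W4) of \citet{ZPB} require, for fixed $c$, that the errors satisfy (GA1) and that the entries of $X$ and $\Omega^{-1}$ are bounded. They give \eqref{eq:chain} directly for some positive $\kappa$ and $R$, and so they also imply (L1)--(L3).

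\paragraph{Step 2: Standardization.}
The matrix $C=X(X'X)^{-1}H'$ has rank $q$, and $C'\Sigma C\succeq\lambda C'C$ by (L3). We may thus define $B=C(C'\Sigma C)^{-1/2}$, with rows $b_i'$. It satisfies $B'\Sigma B=I_q$ and $B'B\preceq I_q/\lambda$. Since $PB=B$, we have $b_i=B'p_i$, where $p_i$ is the $i$th column of $P$ and $|p_i|^2=p_{ii}$. Consequently,
\begin{equation}\label{eq:B}
\sum_i\sigma_i^2b_ib_i'=I_q,\qquad \sum_i|b_i|^2\le q/\lambda,\qquad \max_i|b_i|^2\le h/\lambda\to0 .
\end{equation}
For $v\in\mathbb R^N$, put $G(v)=\sum_iv_i^2b_ib_i'$. We have $H(\hat\beta-\beta)=C'\epsilon$ and $H\hat\Gamma H'=NC'\diag(u_i^2)C$, and likewise $H\hat\beta^*=C'Y^*$. The invertible factor between $C$ and $B$ cancels in the quadratic forms, so
\begin{equation}\label{eq:forms}
T_0(H)=(B'\epsilon)'G(u)^{-1}B'\epsilon,\qquad T^*(H)=(B'Y^*)'G(u^*)^{-1}B'Y^* .
\end{equation}

For random vectors in $\mathbb R^N$, define the norm $\|v\|=\max_i(Ev_i^2)^{1/2}$, and write $v\approx\tilde v$ if $\|v-\tilde v\|\to0$. Call $v$ \emph{orthogonal} if $E(v_iv_j)=0$ for $i\ne j$. For such a vector, $E(p_i'v)^2=\sum_jp_{ij}^2Ev_j^2$ and $E|B'v|^2=\sum_j|b_j|^2Ev_j^2$, whence
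\begin{equation}\label{eq:orth}
\|Pv\|^2\le h\|v\|^2,\qquad E|B'v|^2\le(q/\lambda)\|v\|^2 .
\end{equation}
Let $\circ$ denote the componentwise product. If $\eta$ has i.i.d.\ components with mean zero and variance one, and $v$ is any square integrable vector independent of $\eta$, then $E(\eta_iv_i\eta_jv_j)=E(\eta_i\eta_j)E(v_iv_j)$. Therefore
\begin{equation}\label{eq:mult}
\eta\circ v\ \text{ is orthogonal and }\ \|\eta\circ v\|=\|v\| .
\end{equation}

\paragraph{Step 3: The central limit theorem.}

\begin{lem}\label{lem:clt}
Let $V_1,V_2,\dots$ be i.i.d.\ random vectors in $\mathbb R^m$, independent of $\epsilon$ and not necessarily centered, with $E(V_1V_1')=I_m$. Then
\[
\sum_{i=1}^N\epsilon_i\,V_i\otimes b_i\dto\mathcal N(0,I_{mq}).
\]
For $m=1$, this reads $B'(V\circ\epsilon)\dto\mathcal N(0,I_q)$, where $V=(V_1,\dots,V_N)'$.
\end{lem}

\begin{proof}
The summands $\zeta_i$ are independent and centered, and their covariance matrices sum to $I_m\otimes I_q$ by \eqref{eq:B}. Fix $\delta,K>0$. For large $N$ we have $K^2\max_i|b_i|\le\delta$, and then $|\zeta_i|=|\epsilon_i||V_i||b_i|>\delta$ forces $|\epsilon_i|>K$ or $|V_i|>K$. Hence
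\[
\limsup_{N\to\infty}\sum_iE[|\zeta_i|^2;|\zeta_i|>\delta]\le\frac q\lambda\Big\{m\,\tau(K)+\bar\sigma^2E[|V_1|^2;|V_1|>K]\Big\}.
\]
Letting $K\to\infty$ verifies Lindeberg's condition.
\end{proof}

\paragraph{Step 4: Consistency from normality.}

\begin{lem}\label{lem:cov}
Let $V$ be as in Lemma~\ref{lem:clt} with $m=1$. If $v$ is any random vector with $v\approx V\circ\epsilon$, then $G(v)\pto I_q$.
\end{lem}

\begin{proof}
Take $g\sim\mathcal N(0,I_N)$ independent of $(v,V,\epsilon)$. By \eqref{eq:orth} and \eqref{eq:mult},
\[
E|B'(g\circ v)-B'(g\circ V\circ\epsilon)|^2\le(q/\lambda)\|v-V\circ\epsilon\|^2\to0 .
\]
Lemma~\ref{lem:clt} with the weights $g_iV_i$ thus gives $B'(g\circ v)\dto\mathcal N(0,I_q)$. On the other hand, given $v$, the vector $B'(g\circ v)$ is exactly $\mathcal N(0,G(v))$. Convergence of its characteristic function therefore means that
\[
E\,e^{-t'G(v)t/2}\to e^{-|t|^2/2}\qquad\text{for all }t\in\mathbb R^q .
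\]
Applied at $t$ and at $\sqrt2\,t$, this shows that the mean of $e^{-t'G(v)t/2}$ tends to $e^{-|t|^2/2}$ and its variance to zero. So $t'G(v)t\pto|t|^2$ for every $t$. Since $G(v)$ is symmetric, the claim follows by polarization.
\end{proof}

To complete the proof of Theorem~\ref{thm:1}, note that $\epsilon$ is orthogonal with $\|\epsilon\|\le\bar\sigma$. By \eqref{eq:orth}, $u=\epsilon-P\epsilon\approx\epsilon$. The two lemmas with $V_i=1$ give $B'\epsilon\dto\mathcal N(0,I_q)$ and $G(u)\pto I_q$. By \eqref{eq:forms} and Slutsky's lemma, $T_0(H)\dto\chi^2_q$. \qed

\subsection{Proof of Theorem 2}

Since $u=\epsilon-P\epsilon$, the statistic $T^*(H)$ does not involve $\beta$. All limits below refer to the joint distribution of errors and weights.

\paragraph{Step 1: Passing from residuals to errors.}
We have $u\approx\epsilon$, and the factors $(1-p_{ii})^{-1/2}$ tend to one uniformly in $i$. Hence $w\approx\epsilon$, and $\|w\|$ is bounded. By \eqref{eq:mult}, $Y^*=\xi\circ w$ is orthogonal with bounded norm, and $Y^*-\xi\circ\epsilon=\xi\circ(w-\epsilon)$ is orthogonal with norm tending to zero. So \eqref{eq:orth} yields
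\[
u^*=Y^*-PY^*\approx Y^*\approx\xi\circ\epsilon,\qquad B'Y^*-B'(\xi\circ\epsilon)\pto0 .
\]
Now $G(u^*)\pto I_q$ by Lemma~\ref{lem:cov}, and $B'(\xi\circ\epsilon)$ is bounded in probability by Lemma~\ref{lem:clt}. It follows from \eqref{eq:forms} that
\begin{equation}\label{eq:oracle}
T^*(H)-|B'(\xi\circ\epsilon)|^2\pto0 .
\end{equation}

\paragraph{Step 2: Two replicates.}
Following \citet{Hoe}, let $\tilde T^*(H)$ be computed from the same data with a copy $\tilde\xi$ of the weights that is independent of $(\xi,\epsilon)$. By Lemma~\ref{lem:clt} with $V_i=(\xi_i,\tilde\xi_i)'$, the vectors $B'(\xi\circ\epsilon)$ and $B'(\tilde\xi\circ\epsilon)$ converge jointly to two independent $\mathcal N(0,I_q)$ vectors. By \eqref{eq:oracle}, $T^*(H)$ and $\tilde T^*(H)$ converge jointly to two independent $\chi_q^2$ variables. Given $Y$, they are independent with the common distribution function $F^*(x)=\Pr(T^*(H)\le x\mid Y)$. Thus, for every $x$,
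\begin{align*}
E\{F^*(x)\}&=\Pr(T^*(H)\le x)\to F(x),\\
E\{F^*(x)^2\}&=\Pr(T^*(H)\le x,\ \tilde T^*(H)\le x)\to F(x)^2,
\end{align*}
and Chebyshev's inequality gives $F^*(x)\pto F(x)$.

For uniformity, fix $k\ge2$ and choose $y_j$ with $F(y_j)=j/k$ for $1\le j<k$. By monotonicity, every distribution function $D$ satisfies
\[
\sup_x|D(x)-F(x)|\le\frac1k+\max_{1\le j<k}|D(y_j)-F(y_j)| .
\]
Since $k$ is arbitrary, the choice $D=F^*$ proves Statement~1. The choice $D(x)=\Pr_{H_0}(T(H)\le x)$ and Theorem~\ref{thm:1} show that the null distribution function also converges uniformly to $F$. Statement~2 follows by the triangle inequality. \qed

\medskip
For the HC2 and HC4 estimators, the arguments $u$ and $u^*$ of $G$ in \eqref{eq:forms} are multiplied componentwise by nonrandom factors between $1$ and $(1-h)^{-2}$. This preserves the relations $u\approx\epsilon$ and $u^*\approx\xi\circ\epsilon$, so Lemma~\ref{lem:cov} applies and both proofs are unchanged.

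\end{document}
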